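\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sg}{\mathfrak{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\numberwithin{equation}{section}

\title[Observability at finitely many instants]{Observability at finitely many instants for Schr\"odinger equations with quadratic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Schr\"odinger equations on $[0,T]\times\R^d$ with positive definite kinetic energy. The Hamiltonian is either an isotropic harmonic oscillator with continuous time dependent coefficients, or a general real quadratic form with coefficients analytic in time. The solution is observed on open sets at $N$ distinct instants only. We prove an $L^2$ observability inequality for all initial data, provided every standard Gaussian wavepacket enters these sets to a total mean square depth of at least $(1+\delta)\frac{dT}{\pi}\log N+C_\delta$. Depth is measured in the metric of the kinetic energy and truncated at $1$. For each isotropic oscillator the constant $d/\pi$ is optimal, and the Talbot effect is extremal. In particular, a set which contains a ball of radius $\varepsilon$ in every ball of radius $L$, periodic or not, observes the equation at any sufficiently large number of distinct instants. For autonomous Hamiltonians we characterize the unions of equal balls which are observable at some finite set of instants.
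\end{abstract}

\maketitle

\textbf{MSC classes:} 35Q41, 93B07, 42B10, 81S30

\section{Introduction}

We first recall the situation on compact domains. There, observability of the Schr\"odinger equation from a set $\omega$ is the estimate
\begin{align}\label{cont}
\|u_0\|_{L^2}^2\leq C_T\int_0^T\|u(t)\|^2_{L^2(\omega)}\,dt .
\end{align}
It holds under the Geometric Control Condition \cite{lebeau}, and on flat tori it holds for every nonempty open set \cite{AM}. The integral in time is essential to the usual proofs. When it is replaced by a finite sum, high frequencies become indistinguishable from low ones, and the general theory of time discrete observation filters them out of the data \cite{EZZ}.

In the free space, the measurable sets satisfying \eqref{cont} for some $T$ are known for $d=1$, for the free equation and the harmonic oscillator \cite{HWW,MPS}. In higher dimensions, Prouff \cite{prouff} gave a criterion in terms of classical trajectories for confining subquadratic potentials, up to a thickening of $\omega$. For the free equation, periodic open sets are observable \cite{taufer}. Green and Kleinhenz \cite{GK} treated certain non-periodic sets, and asked whether relative density suffices for uniformly continuous observation functions. Waters \cite{waters} considered the time dependent oscillators
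\begin{align}\label{osc}
i\partial_tu=\big(-\kappa_1(t)\Delta+\kappa_2(t)|x|^2\big)u
\end{align}
outside a bounded domain. That paper passes from single Gaussian wavepackets to certain positive combinations of them, before the first caustic. The off diagonal terms prevent the passage to general data.

We ask when information on Gaussians alone implies the much stronger estimate
\begin{align}\label{obs}
\|u_0\|_{L^2(\R^d)}^2\leq C\sum_{j=1}^N\|u(t_j)\|^2_{L^2(\omega_j)}\qquad\text{for all }u_0\in L^2(\R^d).
\end{align}
For $N=2$, estimates of this form follow from uncertainty principles \cite{WWZ,HWW,DF,LBY}; see also \cite{JPR} for uniqueness from discrete sets at two instants. In these estimates the unobserved region has finite measure or becomes thin at infinity. For a set with a fixed pattern of holes there is a real obstruction, the Talbot effect \cite{BK}. A Dirac comb evolving under the free equation is again a comb at a dense set of instants, and so it can hide in the holes many times.

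Our main result is that no solution hides better than the Dirac comb, in a precise quantitative sense. Theorem \ref{main} gives \eqref{obs} under an explicit condition on Gaussian wavepackets. It requires no periodicity of the sets, no arithmetic condition on the instants, and no filtering of the data. Theorem \ref{sharp} shows that for every equation \eqref{osc} the Talbot effect attains the constant in this condition.

The underlying idea is a Wick rotation, which was suggested by the remarks on the heat equation in \cite{waters}. The overlap of a solution with a Gaussian wavepacket is holomorphic in complex time. Suppose that at the instant $t_j$ the solution vanishes on a ball of radius $\rho$ about the center of the packet. Then the overlap decays like $\exp(-\rho^2/4s)$ at imaginary distance $s$ from $t_j$. Such decay is a singular inner factor, and the factors coming from different instants multiply. The off diagonal terms never have to be estimated.

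The use of complex time to propagate Gaussian bounds is classical; see \cite{CS}, and \cite{KOR} for the harmonic oscillator. The balance between singular boundary mass and the entropy of its support, which produces the term $\log N$, goes back to Carleson and Korenblum \cite{korenblum}. We prove the form we need, which is an estimate in phase space with a different inner factor for each classical trajectory.

\section{Background and Main Theorems}

\subsection{Time dependent quadratic operators}
Fix $T>0$ and let
\begin{align*}
H(t,x,p)=p\cdot A(t)p+p\cdot K(t)x+x\cdot V(t)x,\qquad 0\leq t\leq T,
\end{align*}
where the matrices are real, $A$ and $V$ are symmetric, and $A(t)$ is positive definite. We always assume one of the following.
\begin{itemize}
\item[(I)] $H=\kappa_1(t)|p|^2+\kappa_2(t)|x|^2$, with $\kappa_1>0$ and $\kappa_2$ continuous. This is \eqref{osc}, with no sign condition on $\kappa_2$.
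\item[(II)] $A$, $K$, $V$ are real analytic near $[0,T]$. This includes anisotropic oscillators and constant magnetic fields.
\end{itemize}
Let $U(t,s)$ be the unitary propagator of $i\partial_tu=H^w(t,x,D)u$, where $D=-i\nabla$ and $H^w$ is the Weyl quantization \cite{folland,PS}. Put $U(t)=U(t,0)$ and $u(t)=U(t)u_0$. We write $\Phi_tz=(x(t;z),p(t;z))$ for the solution of
\begin{align}\label{flow}
\dot x=2Ap+Kx,\qquad \dot p=-K^Tp-2Vx
\end{align}
with initial value $z\in\R^{2d}$. For $z=(x,p)$ let
\begin{align*}
W(z)f(y)=e^{ip\cdot(y-x/2)}f(y-x).
\end{align*}
The standard Gaussian wavepackets are the solutions
\begin{align*}
\phi_z(t)=U(t)W(z)g,\qquad g(y)=\pi^{-d/4}e^{-|y|^2/2}.
\end{align*}

\subsection{Statement of the Main Theorems}
Let $0\leq t_1<\dots<t_N\leq T$ be instants and let $\omega_1,\dots,\omega_N\subset\R^d$ be open. Let $\sigma$ be the smallest of the numbers $1$ and $t_{j+1}-t_j$.

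\begin{defn}
The depth of a point $x$ in $\omega_j$ is
\begin{align*}
\rho_j(x)=\min\Big\{1,\ \inf\big\{(y\cdot A(t_j)^{-1}y)^{1/2}:\ x+y\notin\omega_j\big\}\Big\}.
\end{align*}
The total mean square depth reached by the wavepacket $\phi_z$ is
\begin{align*}
\cD(z)=\sum_{j=1}^N\int_{\R^d}\rho_j(x)^2|\phi_z(t_j,x)|^2\,dx .
\end{align*}
\end{defn}

\begin{thm}\label{main}
Assume (I) or (II), and let $\delta>0$. There is a constant $C_\delta$, depending only on $H$, $T$, $d$ and $\delta$, with the following property. For any $N\geq1$, any instants and any open sets such that
\begin{align}\label{hyp}
\inf_{z\in\R^{2d}}\cD(z)\geq(1+\delta)\frac{dT}{\pi}\log N+C_\delta,
\end{align}
every solution with $u_0\in L^2(\R^d)$ satisfies
\begin{align}\label{concl}
\|u_0\|^2_{L^2(\R^d)}\leq e^{C_\delta/\sigma^2}\sum_{j=1}^N\|u(t_j)\|^2_{L^2(\omega_j)}.
\end{align}
\end{thm}

The coefficient of $\log N$ is the same for all these Hamiltonians. Condition \eqref{hyp} is not necessary, as the case $\omega_1=\R^d$ shows. However, its constant cannot be lowered, even if one asks only for uniqueness.

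\begin{thm}\label{sharp}
Assume (I), and let $\delta>0$. For arbitrarily large $N$ there are instants $t_j$, periodic open sets $\omega_j$, and a nonzero Schwartz function $u_0$ such that $u(t_j)=0$ on $\omega_j$ for every $j$, and
\begin{align*}
\inf_{z\in\R^{2d}}\cD(z)\geq(1-\delta)\frac{dT}{\pi}\log N .
\end{align*}
The complement of $\bigcap_j\omega_j$ can be taken to have arbitrarily small measure in every unit cube.
\end{thm}

The last sentence shows that measure cannot take the place of depth.

Call an open set $(\varepsilon,L)$-equidistributed if every ball of radius $L$ contains a ball of radius $\varepsilon$ lying in the set. For such sets $\cD$ grows linearly in $N$, and only the number of instants matters.

\begin{cor}\label{equi}
\emph{(a)} Assume (I) or (II), and let $0<\varepsilon\leq L$. There is $N_0$ such that \eqref{concl} holds, with $\delta=1$, for any $N\geq N_0$ distinct instants in $[0,T]$ and any $(\varepsilon,L)$-equidistributed sets $\omega_j$.

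\emph{(b)} Assume (I), and fix the ratio $L/\varepsilon\geq4$. As $L\to0$, the least $N_0$ for which \eqref{obs} holds in all these cases is bounded above and below by positive multiples of $L^{-2}$.
\end{cor}

Sets with large holes are allowed as well, and then the classical trajectories enter.

\begin{cor}\label{traj}
Assume (I) or (II). Let $\omega$ be a union of open balls of radius $\varepsilon$, and take $\omega_j=\omega$.

\emph{(a)} For each $L>0$ there is $C=C(H,T,d,\varepsilon,L)$ with the following property. If $N\geq2$, and every trajectory $x(t;z)$ is within distance $L$ of $\omega$ at no fewer than $C\log N$ of the instants, then \eqref{obs} holds.

\emph{(b)} Let $H$ be independent of time. Then \eqref{obs} holds for some finite subset of $[0,T)$ if and only if there are $L>0$ and a finite set $E\subset[0,T)$ such that every trajectory is within distance $L$ of $\omega$ at some instant of $E$.
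\end{cor}

The corollaries are proved in Section \ref{apps}, where we also deduce exact controllability by finitely many impulses. Below, $\|\cdot\|$ is the $L^2$ norm, and $c,C$ are positive constants which may change from line to line.

\section{The propagator for generic Hamiltonians}

Let $\HH=\{\tau\in\mathbb{C}:\Re\tau>0\}$. Let $\Sg$ be the set of complex symmetric $d\times d$ matrices with positive definite real part; it is stable under inversion. A \emph{centered Gaussian} is a function $\lambda e^{-y\cdot\mu y}$ with $\lambda\neq0$ and $\mu\in\Sg$. A family of them is \emph{compact} if $(\lambda,\mu)$ ranges over a compact subset of $(\mathbb{C}\setminus\{0\})\times\Sg$.

We use three standard properties of metaplectic operators \cite[Chapter 4]{folland}. First, on tempered distributions,
\begin{align}\label{cov}
U(t)W(z)=W(\Phi_tz)U(t).
\end{align}
Second, $U(t)^{\pm1}$ acts continuously on the centered Gaussians. Third, the Wigner measure $d\gamma(w)=\pi^{-d}e^{-|w|^2}dw$ of $g$ is transported by the flow. Thus $|\phi_z(t)|^2dx$ is the image of $\gamma$ under $w\mapsto x(t;z+w)$. It is a Gaussian centered at $x(t;z)$, whose covariance is nondegenerate, continuous in $t$ and independent of $z$. In particular,
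\begin{align}\label{Dclass}
\cD(z)=\sum_j\int_{\R^{2d}}\rho_j\big(x(t_j;z+w)\big)^2\,d\gamma(w).
\end{align}

The next formula is the well known lens transform. In case (I) it is the Fourier integral operator of \cite[Lemma 1]{waters}. We use it only on short intervals, so caustics cause no difficulty.

\begin{lem}\label{lens}
Fix $s\in[0,T]$. Let $(a(t),q(t))$ be the matrix solution of \eqref{flow} with $a(s)=I$ and $q(s)=0$. For $t$ near $s$ put $S=qa^{-1}$ and $B(t)=\int_s^ta^{-1}Aa^{-T}\,dt'$. Then
\begin{align*}
U(t,s)f(x)=|\det a|^{-1/2}e^{ix\cdot Sx/2}\big(e^{-iD\cdot B(t)D}f\big)(a^{-1}x).
\end{align*}
The trajectory through $(x,p)$ at time $s$ has position $a(t)(x+2B(t)p)$ at time $t$.
\end{lem}

\begin{proof}
The matrix $S$ solves the Riccati equation $\dot S+2SAS+SK+K^TS+2V=0$ with $S(s)=0$, so it is symmetric. Writing $u=e^{ix\cdot Sx/2}w$ turns $H$ into $p\cdot Ap+p\cdot(2AS+K)x$, and $2AS+K=\dot aa^{-1}$. Writing $w=|\det a|^{-1/2}v(t,a^{-1}x)$ then gives $i\partial_tv=D\cdot\dot BDv$. For the last statement, differentiation shows that
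$\big(a(x+2Bp),\ q(x+2Bp)+a^{-T}p\big)$ solves \eqref{flow}.
\end{proof}

The following lemma is the only place where the proof of Theorem \ref{main} uses (I) or (II).

\begin{lem}\label{curve}
For each $s\in[0,T]$ there are a real $C^1$ function $b$ near $s$, with $b(s)=0$ and $\dot b(s)=1$, and a holomorphic map $Z:\HH\to\Sg$, such that $Z$ extends holomorphically to a neighbourhood of $0$ and, for $t$ near $s$,
\begin{align*}
Z(ib(t))=iB(t),\qquad Z'(ib(t))=\dot B(t)/\dot b(t).
\end{align*}
\end{lem}

\begin{proof}
The second identity follows from the first. In case (I) the matrix $a$ is scalar. We take $Z(\tau)=\kappa_1(s)\tau I$ and $b(t)=\kappa_1(s)^{-1}\int_s^t\kappa_1a^{-2}$.

In case (II), choose $r>0$ such that $B$ is holomorphic on $|t-s|\leq r$ with $\Re B'$ positive definite there. For $w=\xi+i\eta$ with $\xi>0$ and $|w|<r$,
\begin{align*}
\Re\big(iB(s-iw)\big)=\int_0^\xi\Re B'(s+\eta-i\xi')\,d\xi'
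\end{align*}
is positive definite. The Joukowski map $w\mapsto w/(1-w^2/r^2)$ sends this half disc conformally onto $\HH$, and it is invertible near $0$. Let $\chi$ be its inverse. We take $Z(\tau)=iB(s-i\chi(\tau))$ and $b(t)=(t-s)/(1+(t-s)^2/r^2)$.
\end{proof}

\section{Gaussian Wavepackets in complex time}

For $Y\in\Sg$ let $G_Y(y)=\det(4\pi Y)^{-1/2}e^{-y\cdot Y^{-1}y/4}$ be the convolution kernel of $e^{-D\cdot YD}$. By Plancherel's theorem, $\|G_Y\|^2=\det(8\pi\Re Y)^{-1/2}$. For $f\in L^2(\R^d)$ and $z=(x,p)$ define
\begin{align*}
h_f(Y,z)=\langle f,W(z)\overline{G_Y}\rangle=\big(e^{-D\cdot YD}W(-z)f\big)(0)=e^{-ip\cdot x/2}\int f(x+y)G_Y(y)e^{-ip\cdot y}\,dy .
\end{align*}
Plancherel's theorem in $p$ gives
\begin{align}\label{planch}
\int|h_f(Y,x,p)|^2\,dp=(2\pi)^d\int|f(x+y)|^2|G_Y(y)|^2\,dy .
\end{align}
Hence $\|h_f(Y,\cdot)\|^2=(2\pi)^d\|G_Y\|^2\|f\|^2$. If $B$ is real and symmetric, then $e^{-iD\cdot BD}W(x,p)=W(x+2Bp,p)e^{-iD\cdot BD}$, and therefore
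\begin{align}\label{shift}
h_f(iB+Y,x,p)=h_v(Y,x+2Bp,p),\qquad v=e^{-iD\cdot BD}f .
\end{align}

We begin with the information contained in a single instant.

\begin{lem}\label{one}
Let $Y\in\Sg$, $0<\theta<1$ and $\nu>0$. Let $\omega$ be open and $r:\R^d\to[0,1]$ measurable. Suppose that $\nu r(x)^2\leq\frac\theta2\,y\cdot\Re(Y^{-1})y$ whenever $x+y\notin\omega$. Then for all $v\in L^2(\R^d)$,
\begin{align*}
\iint e^{\nu r(x)^2}|h_v(Y,x,p)|^2\,dx\,dp\leq(2\pi)^d\|G_Y\|^2\Big((1-\theta)^{-d/2}\|v\|^2+e^{\nu}\|v\|^2_{L^2(\omega)}\Big).
\end{align*}
\end{lem}

\begin{proof}
Insert \eqref{planch}. Where $x+y\in\omega$, bound the weight by $e^\nu$. Elsewhere bound it by $\exp(\frac\theta2y\cdot\Re(Y^{-1})y)$. Since $|G_Y(y)|^2$ is a multiple of $\exp(-\frac12y\cdot\Re(Y^{-1})y)$, this factor multiplies its integral by $(1-\theta)^{-d/2}$.
\end{proof}

We recall Julia's lemma in the following form. Let $k$ be holomorphic on $\HH$ with $\Re k\geq0$, and suppose $k(\tau)=m/(\tau-ib)+O(1)$ as $\tau\to ib$, with $b$ real and $m>0$. Then
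\begin{align}\label{julia}
\Re k(\tau)\geq m\Re\frac1{\tau-ib}\qquad\text{on }\HH .
\end{align}
Indeed, the right hand side is the contribution of the atom at $b$ in the Herglotz representation of $\Re k$.

The main estimate says that the gains from different instants multiply, at the total price $N^{d/2}$.

\begin{prop}\label{carleman}
Let $Z:\HH\to\Sg$ be holomorphic, let $\mathcal K\subset\HH$ be compact, and let $0<\beta<1$. There is $C=C(Z,\mathcal K,\beta,d)$ with the following property.

Let $N\geq1$, $0\leq n\leq N$ and $0<\sigma\leq1$. Let $b_1,\dots,b_n$ be real numbers at mutual distance at least $\sigma$. Suppose $Z$ extends holomorphically near each $ib_j$, with $Z(ib_j)=iB_j$ and $Z'(ib_j)=M_j$, where $B_j$ and $M_j$ are real and $M_j$ is positive definite. Let $\omega_j$ be open and $r_j:\R^d\to[0,1]$ measurable, with
\begin{align}\label{rj}
r_j(x)^2\leq y\cdot M_j^{-1}y\qquad\text{whenever }x+y\notin\omega_j .
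\end{align}
Then for each $\tau_0\in\mathcal K$ there is $\tau_1$, with $\Re\tau_1\geq\Re\tau_0$ and $|\tau_1-\tau_0|\leq1$, such that for all $f\in L^2(\R^d)$,
\begin{multline*}
\int_{\R^{2d}}\exp\Big(\frac\beta2\sum_{j=1}^nr_j(x+2B_jp)^2\Re\frac1{\tau_0-ib_j}\Big)\,|h_f(Z(\tau_1),z)|^2\,dz\\
\leq CN^{d/2}\Big(\|f\|^2+e^{C/\sigma^2}\sum_{j=1}^n\|e^{-iD\cdot B_jD}f\|^2_{L^2(\omega_j)}\Big).
\end{multline*}
\end{prop}

\begin{proof}
The norm of $G_{Z(\tau)}$ may blow up along the imaginary axis. We therefore push the boundary into $\HH$, by a distance of order $1/N$, while fixing the points $ib_j$.

Choose $\lambda\geq1$ so large that $\theta=\beta(1+1/\lambda)<1$. Put
\begin{align*}
\alpha_j(\tau)=\frac1{\tau-ib_j},\qquad Q(\tau)=\lambda\Big(N+\sum_{j=1}^n\alpha_j(\tau)\Big),\qquad\varphi(\tau)=\tau+\frac1{Q(\tau)} .
\end{align*}
On $\HH$ we have $\Re Q\geq\lambda N$. Hence $|\varphi(\tau)-\tau|\leq1$ and $\Re\varphi\geq\Re\tau+N|Q|^{-2}$. Harnack's inequality, applied to the positive harmonic functions $\xi\cdot\Re Z\,\xi$ with $\xi\in\R^d\setminus\{0\}$, gives $\Re Z(\tau)\geq|\tau+1|^{-2}(\Re\tau)\Re Z(1)$. Consequently
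\begin{align}\label{norm}
|\varphi+1|^{-d}|Q|^{-d}\,\|G_{Z(\varphi)}\|^2\leq CN^{-d/2}\qquad\text{on }\HH .
\end{align}

The function $\varphi$ is holomorphic near $ib_j$, with $\varphi(ib_j)=ib_j$ and $\varphi'(ib_j)=1+1/\lambda$. Let $Y_j=Z\circ\varphi-iB_j$, which takes values in $\Sg$ on $\HH$. For real $y\neq0$ the function $y\cdot Y_j^{-1}y$ has positive real part, and it has a simple pole at $ib_j$ with residue $(1+1/\lambda)^{-1}y\cdot M_j^{-1}y$. By \eqref{julia},
\begin{align}\label{julia2}
\theta\,y\cdot\Re(Y_j^{-1})y\geq\beta\,(\Re\alpha_j)\;y\cdot M_j^{-1}y\qquad\text{on }\HH .
\end{align}

Now define
\begin{align*}
F(\tau,z)=(\varphi+1)^{-d/2}Q^{-d/2}\,h_f(Z(\varphi),z)\exp\Big(\frac\beta4\sum_jr_j(x+2B_jp)^2\alpha_j\Big).
\end{align*}
The map $\tau\mapsto F(\tau,\cdot)$ is holomorphic from $\HH$ to $L^2(\R^{2d})$, so $\|F(\tau)\|^2$ is subharmonic. By \eqref{planch} and \eqref{norm},
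\begin{align}\label{crude}
\|F(\tau)\|^2\leq CN^{-d/2}\exp\Big(\frac12\sum_j\Re\alpha_j(\tau)\Big)\|f\|^2 .
\end{align}

Let $R=R_0/\sigma^2$, where $R_0\geq16$ and $1/R_0<\min_{\mathcal K}\Re\tau$. The set $\{\Re\alpha_j\geq R\}$ is a disc of diameter $1/R$ tangent to the imaginary axis at $ib_j$. Let $\mathcal R$ be $\HH$ with these discs removed. Then $\mathcal K\subset\mathcal R$. By \eqref{crude}, $\|F\|^2$ is bounded on $\mathcal R$, and its upper limit at any point of the imaginary axis other than the $ib_j$ is at most $CN^{-d/2}\|f\|^2$.

Next let $\tau$ lie on the circle $\Re\alpha_j=R$. Then $\Re\tau\leq1/R$ and $|\tau-ib_k|\geq|b_j-b_k|/2$ for $k\neq j$, so
\begin{align*}
\sum_{k\neq j}\Re\alpha_k(\tau)\leq\frac4R\sum_{k\neq j}\frac1{|b_j-b_k|^2}\leq\frac{4\pi^2}{3R\sigma^2}\leq1 .
\end{align*}
Thus only the $j$th term in the exponent of $F$ matters. Apply \eqref{shift} with $B=B_j$, and change variables from $x$ to $x+2B_jp$. By \eqref{rj} and \eqref{julia2}, Lemma \ref{one} applies with $Y=Y_j(\tau)$ and $\nu=\beta R/2$. Since $\|G_{Y_j}\|=\|G_{Z(\varphi)}\|$, we obtain from \eqref{norm}
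\begin{align*}
\|F(\tau)\|^2\leq CN^{-d/2}\Big(\|f\|^2+e^{R/2}\|e^{-iD\cdot B_jD}f\|^2_{L^2(\omega_j)}\Big).
\end{align*}

For subharmonic functions which are bounded above, the maximum principle allows finitely many exceptional boundary points \cite[Theorem 3.6.9]{ransford}. Here these are the $ib_j$ and $\infty$. It follows that
\begin{align*}
\|F(\tau_0)\|^2\leq CN^{-d/2}\Big(\|f\|^2+e^{R/2}\sum_j\|e^{-iD\cdot B_jD}f\|^2_{L^2(\omega_j)}\Big).
\end{align*}
Take $\tau_1=\varphi(\tau_0)$. As $|\tau_1+1|\leq C$ and $|Q(\tau_0)|\leq CN$, multiplying by $|\tau_1+1|^d|Q(\tau_0)|^d$ gives the result.
\end{proof}

\section{Lower bounds for Gaussian Wavepackets}

Hypothesis \eqref{hyp} controls only Gaussian averages of the exponent in Proposition \ref{carleman}. To use it, we need to know that the overlaps
\begin{align*}
\cV_\psi f(z)=\langle f,W(z)\psi\rangle
\end{align*}
cannot avoid the region where that exponent is large. The right statement is a lower bound for their geometric means, uniform in the Gaussian $\psi$.

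\begin{lem}\label{geom}
Let $\mathcal G$ be a compact family of centered Gaussians. There is $c>0$ such that for each $f\in L^2(\R^d)$ there is a measurable function $m\geq0$ on $\R^{2d}$ with $\int m\,dz\geq c\|f\|^2$ and
\begin{align*}
m(z)\leq\exp\int\log|\cV_\psi f(z+w)|^2\,d\gamma(w)\qquad\text{for all }z\in\R^{2d},\ \psi\in\mathcal G .
\end{align*}
\end{lem}

\begin{proof}
We may assume $f\neq0$ and $g\in\mathcal G$. All constants depend only on $\mathcal G$ and $d$. For $\psi,\psi'\in\mathcal G$ we have the inversion formula
\begin{align*}
f=(2\pi)^{-d}\|\psi'\|^{-2}\int\cV_{\psi'}f(w)\,W(w)\psi'\,dw
\end{align*}
and the bound $|\langle W(w)\psi',W(z)\psi\rangle|\leq Ce^{-c|z-w|^2}$. Together they give
\begin{align}\label{repr}
|\cV_\psi f(z)|\leq C\int|\cV_{\psi'}f(z+w)|\,e^{-c|w|^2}\,dw .
\end{align}
Put $M(z)=\int|\cV_gf(z+w)|^2e^{-|w|}\,dw$, so that $\int M=C_0\|\cV_gf\|^2$. By \eqref{repr} and the Cauchy--Schwarz inequality,
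\begin{align}\label{upper}
|\cV_\psi f(z+w)|^2\leq C_1e^{|w|}M(z).
\end{align}
Let $\mathcal E=\{z:|\cV_gf(z)|^2\geq M(z)/2C_0\}$. The complement of $\mathcal E$ carries at most half of $\|\cV_gf\|^2=(2\pi)^d\|f\|^2$. We will show that
\begin{align}\label{goal}
\int\log|\cV_\psi f(z+w)|^2\,d\gamma(w)\geq\log M(z)-C\qquad\text{for }z\in\mathcal E,\ \psi\in\mathcal G .
\end{align}
Since $|\cV_gf|^2\leq C_1M$, we can then take $m=c\,\mathbf 1_{\mathcal E}|\cV_gf|^2$.

Replacing $f$ by $M(z)^{-1/2}W(-z)f$, we may assume that $z=0$ and $M(0)=1$. By \eqref{repr},
\begin{align*}
(2C_0)^{-1/2}\leq|\cV_gf(0)|\leq C\int|\cV_\psi f(w)|\,e^{-c|w|^2}\,dw .
\end{align*}
By \eqref{upper}, the region outside a sufficiently large fixed ball contributes less than half of the left hand side. So there is $w_0$ with $|w_0|\leq C$ and $|\cV_\psi f(w_0)|\geq c$.

If $\psi$ is a multiple of $e^{-y\cdot\mu y}$, then for $w=(x,p)$,
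\begin{align*}
\cV_\psi f(w)=e^{ip\cdot x/2-x\cdot\bar\mu x}E(\zeta(w)),\qquad\zeta(w)=2\bar\mu x-ip,
\end{align*}
where $E$ is entire. The map $\zeta:\R^{2d}\to\mathbb C^d$ is a real linear isomorphism. Let $\gamma'$ be the probability measure with density proportional to $e^{-|\zeta(w)-\zeta(w_0)|}$. The sub-mean value inequality for $\log|E|$, together with the bounded second moments of $\gamma'$, gives $\int\log|\cV_\psi f|^2\,d\gamma'\geq-C$.

The function $k(w)=\log C_1+|w|-\log|\cV_\psi f(w)|^2$ is nonnegative by \eqref{upper}, and we have just shown that $\int k\,d\gamma'\leq C$. Since $\gamma\leq C\gamma'$, also $\int k\,d\gamma\leq C$. This is \eqref{goal}.
\end{proof}

\section{Proof of Theorem \ref{main} for Observability}

Choose $\eta\in(0,1/2)$ such that
\begin{align}\label{eta}
\frac{(1-\eta)^3}{1+3\eta}\geq\frac1{1+\delta}.
\end{align}
By compactness, $[0,T]$ can be partitioned into finitely many intervals $I$ of positive length with the following property. For some base point $s=s_I$, Lemmata \ref{lens} and \ref{curve} hold on $I$, and $|\dot b-1|\leq\eta$ there. Let $J_I$ be the $\eta|I|$-neighbourhood of the interval $b(I)$. Then
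\begin{align}\label{length}
\sum_I|J_I|\leq(1+3\eta)T .
\end{align}
Let $P_\ell(\xi)=\ell/(\pi(\ell^2+\xi^2))$ be the Poisson kernel. Fix $\ell>0$ so small that
\begin{align}\label{poisson}
\int_{|\xi|\leq\eta|I|}P_\ell(\xi)\,d\xi\geq1-\eta\qquad\text{for every }I .
\end{align}
These choices, and all constants below, are independent of $N$, the instants and the sets. Put
\begin{align*}
\mathcal O=\sum_{j=1}^N\|u(t_j)\|^2_{L^2(\omega_j)} .
\end{align*}

Fix $I$ and $\xi\in J_I$. For the instants $t_j\in I$ write $a_j=a(t_j)$, and apply Proposition \ref{carleman} with
\begin{gather*}
f=u(s),\qquad\beta=1-\eta,\qquad\tau_0=\ell+i\xi,\qquad b_j=b(t_j),\qquad B_j=B(t_j),\\
r_j(x)=(1-\eta)^{1/2}\rho_j(a_jx),
\end{gather*}
and with the sets $a_j^{-1}\omega_j$. The $b_j$ are at mutual distance at least $\sigma/2$. Lemma \ref{curve} gives $M_j^{-1}=\dot b(t_j)\,a_j^TA(t_j)^{-1}a_j$, so \eqref{rj} holds by the definition of $\rho_j$.

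We translate the conclusion back to time $0$. By Lemma \ref{lens}, the observed terms are the $\|u(t_j)\|^2_{L^2(\omega_j)}$ with $t_j\in I$. Make the measure preserving change of variables $(x,p)=\Phi_sz$. Then $a_j(x+2B_jp)=x(t_j;z)$. By \eqref{cov},
\begin{align*}
h_f(Z(\tau_1),\Phi_sz)=\cV_\psi u_0(z),\qquad\psi=U(s)^{-1}\overline{G_{Z(\tau_1)}} .
\end{align*}
As $\tau_1$ stays in a fixed compact subset of $\HH$, all the $\psi$ which occur lie in a fixed compact family $\mathcal G$. We obtain
\begin{align}\label{window}
\int e^{\Psi_{I,\xi}(z)}|\cV_\psi u_0(z)|^2\,dz\leq CN^{d/2}\big(\|u_0\|^2+e^{C/\sigma^2}\mathcal O\big),
\end{align}
where
\begin{align*}
\Psi_{I,\xi}(z)=\frac\pi2(1-\eta)^2\sum_{t_j\in I}P_\ell(\xi-b_j)\,\rho_j\big(x(t_j;z)\big)^2 .
\end{align*}

Let $m$ be the function given by Lemma \ref{geom} for $u_0$ and $\mathcal G$. Put $\overline\Psi_{I,\xi}(z)=\int\Psi_{I,\xi}(z+w)\,d\gamma(w)$. Jensen's inequality gives
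\begin{align*}
m(z)\,e^{\overline\Psi_{I,\xi}(z)}\leq\int e^{\Psi_{I,\xi}(z+w)}|\cV_\psi u_0(z+w)|^2\,d\gamma(w).
\end{align*}
Integrating in $z$ and using \eqref{window},
\begin{align}\label{window2}
\int m(z)\,e^{\overline\Psi_{I,\xi}(z)}\,dz\leq CN^{d/2}\big(\|u_0\|^2+e^{C/\sigma^2}\mathcal O\big).
\end{align}

Now average over $(I,\xi)$, using normalized Lebesgue measure on the disjoint union of the $J_I$. By \eqref{Dclass}, \eqref{eta}, \eqref{length} and \eqref{poisson}, the average of $\overline\Psi_{I,\xi}(z)$ is at least
\begin{align*}
\frac{\pi(1-\eta)^3}{2(1+3\eta)T}\,\cD(z)\geq\frac{\pi\,\cD(z)}{2(1+\delta)T} .
\end{align*}
Apply Jensen's inequality to the average of \eqref{window2}, and recall that $\int m\geq c\|u_0\|^2$. This gives
\begin{align*}
\exp\Big(\frac{\pi\inf\cD}{2(1+\delta)T}\Big)\|u_0\|^2\leq C_2N^{d/2}\big(\|u_0\|^2+e^{C_2/\sigma^2}\mathcal O\big)
\end{align*}
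for a constant $C_2$. Under \eqref{hyp}, the exponential on the left is at least $N^{d/2}\exp(\pi C_\delta/(2(1+\delta)T))$. Choose $C_\delta\geq C_2$ so large that this is at least $2C_2N^{d/2}$. The first term on the right is then absorbed, and \eqref{concl} follows. \qed

\section{Proof of Theorem \ref{sharp}, the Talbot effect}

In this section we assume (I). The flow acts on each pair $(x_k,p_k)$ by the same $2\times2$ matrix of determinant one, which we also denote by $\Phi_t$.

\begin{lem}\label{talbot}
There are distinct instants $t_j\in[0,T]$, $j\geq1$, not listed in increasing order, numbers $v_j>0$, and translates $\Gamma_j$ of the lattices $2\pi\kappa_1(t_j)^{1/2}v_j^{-1}\mathbb Z^d$, such that:
\begin{itemize}
\item[(a)] $\#\{j:v_j\leq X\}\sim3\pi^{-3}TX^2$ as $X\to\infty$;
\item[(b)] for every $\epsilon>0$ there is a nonzero Schwartz function $u_0$ such that, for all $j$, $u(t_j)$ is supported within distance $\epsilon$ of $\Gamma_j$.
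\end{itemize}
\end{lem}

\begin{proof}
Let $\Lambda=\sqrt{2\pi}\,\mathbb Z^2$, and let $\psi$ be the sum of the Dirac masses at the points of $\sqrt{2\pi}\,\mathbb Z^d$. If $(x,p)\in\Lambda$ and $e_k$ is a coordinate vector, then $W(xe_k,pe_k)\psi=\pm\psi$, with a sign independent of $k$.

Put $e(t)=\Phi_t^{-1}(0,1)\in\R^2$. Let $(t_j,v_j)$ enumerate the pairs $(t,v)\in[0,T]\times(0,\infty)$ for which $v\kappa_1(t)^{-1/2}e(t)$ is a primitive vector of $\Lambda$. The $t_j$ are distinct, because a ray contains at most one primitive vector. By \eqref{cov},
\begin{align*}
e^{iv_j\kappa_1(t_j)^{-1/2}y_k}\,U(t_j)\psi=\pm U(t_j)\psi,\qquad k=1,\dots,d .
\end{align*}
So $U(t_j)\psi$ is supported in a translate $\Gamma_j$ of the stated lattice.

From \eqref{flow} we get $\det(e,\dot e)=2\kappa_1>0$, so the direction of $e(t)$ turns strictly monotonically. For a short interval $I$, the sector
\begin{align*}
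\big\{v\kappa_1(t)^{-1/2}e(t):\ t\in I,\ 0<v\leq1\big\}
\end{align*}
is therefore parametrized injectively. It is Jordan measurable, with area $\int_I2\kappa_1\cdot(2\kappa_1)^{-1}dt=|I|$. It is classical, by M\"obius inversion, that the primitive vectors have density $6/\pi^2$ among the lattice points in large dilates of a bounded Jordan measurable set. As $\Lambda$ has covolume $2\pi$, summing over a partition of $[0,T]$ gives (a).

For (b), take $u_0=\int\chi(w)W(w)\psi\,dw$, with $\chi\in C_c^\infty(\R^{2d})$ supported near $0$. The operator $\int\chi(w)W(w)\,dw$ has a Schwartz kernel, so $u_0$ is a Schwartz function. As $\chi$ runs through an approximate identity, $u_0$ tends to $\psi$ in the sense of distributions. Hence we can arrange that $u_0\neq0$. Finally $u(t)=\int\chi(w)W(\Phi_tw)U(t)\psi\,dw$, and $W(\Phi_tw)$ translates supports by at most $C|w|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
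Use the $N$ instants with $v_j\leq X$. Let $d_j(x)=\kappa_1(t_j)^{-1/2}\operatorname{dist}(x,\Gamma_j)$ and $\omega_j=\{d_j>\epsilon\}$, where $0<\epsilon\leq1/N$. Lemma \ref{talbot}(b) provides a nonzero Schwartz solution vanishing on $\omega_j$ at each $t_j$. Taking $\epsilon$ small gives the last assertion of the theorem.

We have $\rho_j^2\geq\min\{1,d_j\}^2-2\epsilon$. The function $d_j^2$ is periodic, with mean
\begin{align*}
\frac d{12}\Big(\frac{2\pi}{v_j}\Big)^2=\frac{d\pi^2}{3v_j^2} .
\end{align*}
As $v_j\to\infty$, both its period and its maximum tend to zero. The densities $|\phi_z(t)|^2$ are translates of a compact family of Gaussians. Therefore, uniformly in $z$,
\begin{align*}
\int\min\{1,d_j\}^2\,|\phi_z(t_j)|^2\,dx=(1+o(1))\frac{d\pi^2}{3v_j^2}\qquad\text{as }v_j\to\infty .
\end{align*}
By Lemma \ref{talbot}(a) and partial summation, $\sum_{v_j\leq X}v_j^{-2}\sim6\pi^{-3}T\log X$, and also $\log N\sim2\log X$. Hence, as $X\to\infty$,
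\begin{equation*}
\inf_z\cD(z)\geq(1-o(1))\frac{2dT}{\pi}\log X-2=(1-o(1))\frac{dT}\pi\log N .\qedhere
\end{equation*}
\end{proof}

\section{Applications}\label{apps}

Both corollaries rest on one observation. Suppose $\omega_j$ contains a ball of radius $\varepsilon$ whose center is within distance $L'$ of $x(t_j;z)$. On the concentric ball of half the radius, both $\rho_j$ and $|\phi_z(t_j)|^2$ are bounded below. Therefore
\begin{align}\label{hit}
\int\rho_j^2\,|\phi_z(t_j)|^2\,dx\geq m_0,\qquad m_0=m_0(H,T,d,\varepsilon,L')>0 .
\end{align}

\begin{proof}[Proof of Corollary \ref{equi}]
For (a), \eqref{hit} gives $\cD\geq m_0N$. This implies \eqref{hyp} for large $N$.

For the upper bound in (b), let $n_0$ be the number given by (a) for the free equation on $[0,1]$ and $(\varepsilon/2L,2)$-equidistributed sets. Partition $[0,T]$ into $O(L^{-2})$ intervals, so short that on each of them $1/2\leq a\leq2$ and $0\leq B\leq L^2$. Here $a$ and $B$ are the scalars of Lemma \ref{lens}, based at the left endpoint. If $N\geq Cn_0L^{-2}$, one interval contains $n_0$ of the instants. On that interval, Lemma \ref{lens} and a dilation by $L$ reduce the problem to the free equation. The new instants $B(t_j)/L^2$ are distinct and lie in $[0,1]$, and the new sets $(a(t_j)L)^{-1}\omega_j$ are $(\varepsilon/2L,2)$-equidistributed. So \eqref{obs} holds.

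For the lower bound, use the instants of Lemma \ref{talbot} with $v_j\leq\pi\min\kappa_1^{1/2}/(2L)$. For small $L$ there are at least $cL^{-2}$ of them, and each $\Gamma_j$ has spacing at least $4L$. A point $x$ is at distance less than $2L$ from at most one point of $\Gamma_j$. Moving $x$ by $L/2$ away from that point, if there is one, gives a point at distance at least $L/2$ from $\Gamma_j$. Thus the complement of a small closed neighbourhood of $\Gamma_j$ is $(L/4,L)$-equidistributed. By Lemma \ref{talbot}(b), \eqref{obs} fails for these sets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{traj}]
Part (a) follows from \eqref{hit} and Theorem \ref{main}. For the necessity in (b), test \eqref{obs} on $\phi_z$. If $x(t_j;z)$ is at distance at least $L$ from $\omega$ for every $j$, the right hand side is at most $CNe^{-cL^2}$. This is impossible for large $L$.

For the sufficiency, choose shifts $s_1,\dots,s_n\in[0,T-\max E)$ such that the sets $E+s_k$ are disjoint. Since $H$ is autonomous, $x(t+s_k;z)=x(t;\Phi_{s_k}z)$. So every trajectory is within distance $L$ of $\omega$ at some instant of each $E+s_k$. This happens at $n$ or more of the $N=n\,\#E$ instants, and (a) applies when $n$ is large.
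\end{proof}

\begin{example}[Control by finitely many impulses]
Assume \eqref{hyp}, and let $u_0,u_T\in L^2(\R^d)$. There are $f_j\in L^2(\R^d)$, vanishing outside $\omega_j$, such that
\begin{align*}
U(T)u_0+\sum_{j=1}^NU(T,t_j)f_j=u_T,\qquad\sum_{j=1}^N\|f_j\|^2\leq e^{C_\delta/\sigma^2}\|u_T-U(T)u_0\|^2 .
\end{align*}
Indeed, the map $(f_j)\mapsto\sum_jU(T,t_j)\mathbf 1_{\omega_j}f_j$ is the adjoint of $v\mapsto(\mathbf 1_{\omega_j}U(t_j,T)v)_j$, which is bounded below by \eqref{concl}.
\end{example}

\begin{example}[The harmonic oscillator and the fractional Fourier transform]
For $\kappa_1=\kappa_2=1/2$, $U(t)$ is the fractional Fourier transform of angle $t$, up to a phase. Take $T=\pi$. Let $f\neq0$ be in $L^2(\R^d)$, let $t_1,\dots,t_N\in[0,\pi]$ be distinct, and let $S_j$ be the support of $U(t_j)f$. Theorem \ref{main} says that for some $(x,p)$,
\begin{align*}
\sum_{j=1}^N\pi^{-d/2}\int\min\Big\{\frac12,\operatorname{dist}(y,S_j)^2\Big\}\,e^{-|y-x\cos t_j-p\sin t_j|^2}\,dy\leq(1+\delta)\frac d2\log N+C_\delta .
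\end{align*}
By Theorem \ref{sharp}, the constant $d/2$ in this uncertainty principle is optimal.
\end{example}

\begin{example}[Observation over a time interval]
Let $\omega$ be $(\varepsilon,L)$-equidistributed. Apply Corollary \ref{equi}(a) at the instants $t+jT/N_0$, $0\leq j<N_0$, and integrate over $0\leq t\leq T/N_0$. This gives \eqref{cont}. The exterior of a bounded domain is equidistributed. So for the oscillators in \cite{waters}, including the Caldirola--Kanai oscillator, \eqref{cont} holds there for all $L^2$ data and all $T>0$. A bounded, uniformly continuous and relatively dense function has an equidistributed superlevel set, so the case of \cite[Question 1]{GK} is covered as well.
\end{example}

\begin{example}[Indefinite kinetic energy]
Positivity of $A$ cannot be dropped from Corollary \ref{equi}. Let $d=2$ and $H=p_1p_2$. After a Fourier transform in $x_2$, the solutions are $f(x_1-tp_2,p_2)$. If $f$ is supported near the origin, the solution vanishes on the equidistributed set $\{|x_1|>1\}$ for all $t\in[0,T]$.
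\end{example}

\section{Conclusions}

Under (I) or (II), a test on Gaussian wavepackets gives observability of all solutions from finitely many instants. Under (I), the threshold in this test is exactly the one set by the Talbot effect.

Several questions remain. We have not proved that $d/\pi$ is optimal for an individual anisotropic Hamiltonian; the combs in different directions need not refocus at the same instants. We do not know whether the analyticity in (II) can be removed, and we do not claim that the cost $e^{C_\delta/\sigma^2}$ is optimal. Finally, the method uses open balls inside the observation sets, and it does not decide \eqref{cont} for general measurable sets.

\end{document}
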